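# Trimmed Fuzzy Clustering in Arbitrary Metrics Takes Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fuzzy $k$-medoids scores each data point by a soft minimum of its distances to $k$ medoids, and its trimmed version also discards $t$ outliers. With a hard minimum the problem is APX-hard, and the guarantees that the fuzzy objective inherits from it lose a factor polynomial in $k$. Recent work on transformers shows that a one-hot cluster label, when read only through distance-based attention, can be replaced by a code of logarithmic length. We prove a similar statement for whole sets of medoids. First, we replace a set of medoids by a code of polylogarithmic length, with no assumption on the metric. Next, we use these codes to obtain a $(1+\varepsilon)$-approximation in quasi-polynomial time, for every $k$ and every fixed fuzzifier. It uses exactly $k$ medoids and at most $\varepsilon\min\{t,n-t\}$ extra outliers among the $n$ points. Finally, we show that the same guarantee requires quasi-polynomial time under the exponential time hypothesis, and we locate the fuzzifier at which NP-hardness of approximation returns.

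## 1 Soft Assignments Can Make Metric Clustering Easier

Many data sets have distances but no coordinates, such as strings under edit distance or the vertices of a network. They are usually clustered around *medoids*, representatives chosen from a finite set of candidates. Points may be assigned to medoids in a hard or a fuzzy way (Dunn, 1973; Bezdek, 1981), and the objective may count every point or discard some as outliers.

We study the fuzzy and trimmed fuzzy $k$-medoids objectives of Krishnapuram et al. (1999). The input is a metric space $(V,d)$ on $N$ points with rational distances, a data set $X\subseteq V$ of size $n$, a candidate set $\mathcal F\subseteq V$, and integers $1\le k\le|\mathcal F|$ and $0\le t<n$. For a rational power $z>0$ and a rational fuzzifier $m>1$, the cost of a point $x$ under a medoid set $C$ is

$$
\min_{u\ge0,\ \sum_c u_c=1}\ \sum_{c\in C}u_c^m\,d(x,c)^z=\rho(x,C)^z,
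\qquad
\rho(x,C)\triangleq\Big(\sum_{c\in C}d(x,c)^{-q}\Big)^{-1/q},
\quad q\triangleq\frac z{m-1}. \tag{1}
$$

Let $F_t(C)$ be the sum of the $n-t$ smallest of these costs over $x\in X$. The goal is to approach

$$
\mathrm{OPT}\triangleq\min\{F_t(C):C\subseteq\mathcal F,\ |C|=k\}.
$$

For $z=1$ and $t=0$, the limit $m\to1$ is the $k$-median problem, which is NP-hard to approximate within any constant factor below $1+2/e$ (Feige, 1998; Jain et al., 2002). The hard and fuzzy costs satisfy

$$
k^{1-m}\min_{c\in C}d(x,c)^z\le\rho(x,C)^z\le\min_{c\in C}d(x,c)^z. \tag{2}
$$

A constant-factor algorithm for hard clustering therefore gives an $O(k^{m-1})$-approximation (Aggarwal and Krishnan, 2012; Blömer et al., 2016). Blömer et al. (2018) ask whether the fuzzy objective admits a constant factor, and whether it shares the inapproximability of the hard one. They work in Euclidean space. We take up the question of approximability for arbitrary metrics and with outliers, where no geometry is available.

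Our question is motivated by the smoothed objective in the work of Park et al. (2026) on transformers that cluster. Their model reads cluster labels only through a softmax over distances, which lets them replace one-hot labels by $\lceil\log_2k\rceil$-bit codes. They control this softmax through its *dispersion*: if the scores of $j$ keys differ by at most $\Delta$, no key has weight above $e^\Delta/j$ (a bound adapted from Li et al., 2023). The optimal memberships in (1) are also a softmax, with scores $-q\ln d(x,c)$. We show that a dispersion bound lets us replace the $N$-bit indicator vector of a medoid set by a short code.

**Contributions.** For $0\le\varepsilon\le1/2$, let $t_\varepsilon\triangleq t+\lfloor\varepsilon\min\{t,n-t\}\rfloor$. We call a set $C$ of $k$ candidates an *$\varepsilon$-solution* if $F_{t_\varepsilon}(C)\le(1+\varepsilon)\mathrm{OPT}$. When $t=0$, this is an ordinary $(1+\varepsilon)$-approximation.

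- For fixed $z$, $m$ and $\varepsilon>0$, we find an $\varepsilon$-solution in quasi-polynomial time, in every metric and for every $k$ and $t$ (Theorem 3.2). So fuzzy $k$-medoids is not APX-hard unless NP has randomized quasi-polynomial algorithms.
- Under the exponential time hypothesis (ETH), finding an $\varepsilon$-solution takes time $N^{\tilde\Omega(\log N)}$ for some constant $\varepsilon>0$ (Theorem 4.1). This lower bound uses trimming.
- For $z=1$ and $t=0$, we determine up to a $\log\log N$ factor how small $m-1$ must be for approximation to become NP-hard (Corollary 4.2).

**Notation.** We write $[k]=\{1,\dots,k\}$ and $H=\sum_{j\in[k]}1/j$, and $\log$ has base 2. We use $0^{-q}=\infty$, so that $\rho(x,C)=0$ for $x\in C$. We fix $z$ and an upper bound $m_0\ge m$. In the algorithmic results, hidden constants depend only on $z$ and $m_0$, and running times omit a factor polynomial in the input length. We assume $k\ge2$, since $k=1$ is solved by enumeration.

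## 2 Expressing a Set of Medoids with a Leaner Code

In a general metric, the scores $-q\ln d(x,c)$ have unbounded dispersion, and different points rely on different medoids. We deal with this using three components: (i) a linear order on $V$, (ii) a surrogate distance that is nearly monotone along the order, and (iii) a code that preserves the surrogate cost.

**Definition 2.1 (Intact pairs).** Fix a linear order on $V$ and a number $\Lambda\ge1$. Let $[y,c]$ be the set of points between $y$ and $c$, including both. The pair $(y,c)$ is *intact* if $d(y,v)\le\Lambda\,d(y,c)$ for all $v\in[y,c]$.

The surrogate also depends on a current solution $L\subseteq\mathcal F$ with $|L|=k$, and on a subset $L_0\subseteq L$ of *pinned* medoids. Let $\pi(x)$ be a fixed nearest point to $x$ in $L$.

**Definition 2.2 (Surrogate cost).** The *seat* of $x\in V$ is $s(x)=x$ if $(x,\pi(x))$ is intact, and $s(x)=\pi(x)$ otherwise. Put $\tilde d(x,c)=d(x,c)$ for $c\in L_0$, and

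$$
\tilde d(x,c)=\max\Big\{d(x,c),\ \frac1\Lambda\max_{v\in[s(x),c]}d(x,v)\Big\}\qquad\text{for }c\notin L_0. \tag{3}
$$

The *potential* of a set $S$ at $x$ is $P_x(S)=\sum_{c\in S}\tilde d(x,c)^{-q}$. Define $\tilde\rho$ and $\tilde F_t$ like $\rho$ and $F_t$, with $\tilde d$ in place of $d$. A set $C$ is *admissible* if $L_0\subseteq C\subseteq\mathcal F$ and $|C|\le k$.

Since $\tilde d\ge d$, the surrogate is an upper bound on the true cost. Its advantage is a one-sided dispersion bound. Walk away from the seat of $x$ in either direction. The score of the $j$-th unpinned medoid exceeds each earlier score by at most $q\ln\Lambda$, so its weight is at most $\Lambda^q/j$. Medoids that come late in the walk can therefore be subsampled.

**Definition 2.3 (Codes).** Given an integer $J\ge1$, a *code* is a set $\alpha$ of at most $4JH$ pairs $(c,j)\in(\mathcal F\setminus L_0)\times[k]$. Its potential is

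$$
P_x(\alpha)=\sum_{(c,j)\in\alpha}\max\{1,j/J\}\ \tilde d(x,c)^{-q}.
$$

The code is *supported in* a set if that set contains all of its points $c$.

A code has $O(J\log^2N)$ bits, however many medoids it represents. One code describes the medoids inside an interval to every point seated outside it, and a second code does the reverse. This gives the following result.

**Theorem 2.1.** *Given any order, $\Lambda$, $L$ and $L_0$, a number of outliers $t'<n$, and $0<\eta\le1/2$, a deterministic algorithm finds an admissible set that minimizes $\tilde F_{t'}$ within a factor $1+\eta$. It runs in time $\exp\big(O(\Lambda^q\eta^{-2}\log^5N)\big)$.*

The proof, in Appendix B, is a dynamic program over intervals whose states are pairs of codes.

## 3 Understanding the Gap Between the Surrogate and the True Cost

For Theorem 2.1 to be useful, the surrogate must be nearly tight on some good solution. We obtain the order from the following theorem of Fakcharoenphol et al. (2004). For any $N$-point metric $d$, one can sample in polynomial time an ultrametric $T\ge d$ with $\mathbb E\,T(y,c)\le c_0\log N\cdot d(y,c)$ for all $y,c$, where $c_0\ge1$ is an absolute constant.

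The balls of $T$ are nested or disjoint, so we can order $V$ to make each of them an interval. Then $d(y,v)\le T(y,v)\le T(y,c)$ for $v\in[y,c]$, and Markov's inequality gives

$$
\Pr[(y,c)\text{ is not intact}]\le\beta\triangleq\frac{c_0\log N}{\Lambda}. \tag{4}
$$

This alone is not enough, since a point that the order separates from its medoid may have an arbitrarily large surrogate cost. The current solution protects such a point. If it relies on one medoid of $L$, its seat keeps that medoid in reach. If it spreads its membership over many medoids of $L$, a small pinned sample retains enough of them.

> **Algorithm 1.** Trimmed fuzzy $k$-medoids with parameters $\varepsilon,\eta,\gamma,\Lambda$.
>
> 1. Let $L$ be any set of $k$ candidates.
> 2. Repeat for polynomially many rounds:
>    - Sample an order satisfying (4).
>    - Put each medoid of $L$ in $L_0$ independently with probability $\gamma$.
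>    - Apply Theorem 2.1 with $t'=t_\varepsilon$, and add arbitrary candidates to its output $C$ until $|C|=k$.
>    - If $F_{t_\varepsilon}(C)<F_{t_\varepsilon}(L)$, set $L\gets C$.
> 3. Return $L$.

Both protections use medoids of $L$, so the analysis must remove equally many medoids from an optimal solution. The main step is an exchange lemma, valid in every metric, which shows that enough of them can be removed cheaply. It leads to the following bound.

**Theorem 3.1.** *Let $0<\varepsilon\le1/2$. There are parameters $\eta=\Theta(\varepsilon)$ with $\eta\le\varepsilon/10$, and $\Lambda,1/\gamma\le(\varepsilon^{-1}\log N)^{O(1)}$, such that the following holds for every $L$. With probability at least $1/2$ over the order and $L_0$, some admissible set $C$ satisfies*

$$
\tilde F_{t_\varepsilon}(C)\le(1+\varepsilon/5)\,\mathrm{OPT}+\eta\,F_{t_\varepsilon}(L).
$$

The current cost enters with a small coefficient, so iteration removes the influence of the starting solution.

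**Theorem 3.2.** *For every metric, all $k$ and $t$, and all $1<m\le m_0$ and $0<\varepsilon\le1/2$, Algorithm 1 returns an $\varepsilon$-solution with probability at least $2/3$, in time*

$$
\exp\Big(\big(\varepsilon^{-1}\log N\big)^{O(1+q)}\Big).
$$

Both theorems are proved in Appendix C. For fixed $m$, the time remains quasi-polynomial when $1/\varepsilon$ is polylogarithmic. Taking $\varepsilon<1/t$ shows that no extra outliers are needed for polylogarithmic $t$.

## 4 Probing the Limits of the Scheme

We first ask whether the running time can be made polynomial. In the generality of Theorem 3.2, it cannot. Recall that ETH says that 3-SAT has no algorithm subexponential in the number of variables. For randomized algorithms we use its randomized form.

**Theorem 4.1.** *Fix $z>0$ and $m>1$, and assume ETH.*

*(a) There is a constant $\varepsilon>0$ such that finding an $\varepsilon$-solution requires time $N^{\tilde\Omega(\log N)}$. This holds even when $X=\mathcal F=V$ and the metric has only three nonzero distances.*

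*(b) Let $0\le\varepsilon\le1/2$ and $\kappa<(1-\varepsilon)3^z$ be constants. No polynomial-time algorithm finds, on every instance, a set $C$ of $k$ candidates with $F_{t_\varepsilon}(C)\le\kappa\,\mathrm{OPT}$.*

For squared distances and small $\varepsilon$, *polynomial time cannot achieve a factor much below 9, while quasi-polynomial time achieves $1+\varepsilon$*. The reason is that choosing the medoids and the retained points together amounts to choosing a dense subgraph. Appendix D gives the reductions.

We next ask how much smoothing the scheme needs. By (2), lowering $m$ brings the objective closer to the hard one, but it also lengthens the codes.

**Corollary 4.2.** *Let $z=1$ and $t=0$, and let $m\le m_0$ depend on $N$.*

*(a) If $m-1=\omega(\log\log N/\log N)$, then for every fixed $\varepsilon>0$ a $(1+\varepsilon)$-approximation can be found in randomized time $\exp(N^{o(1)})$. Under ETH, this task is therefore not NP-hard.*

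*(b) If $m-1\le1/(10\ln N)$, then finding a $1.5$-approximation is NP-hard.*

*Proof.* Part (a) is Theorem 3.2 with $q=o(\log N/\log\log N)$. In part (b), $k^{m-1}\le e^{0.1}$. By (2), a $1.5$-approximation would approximate $k$-median within $1.5e^{0.1}<1+2/e$. ∎

## 5 Discussion

Work on guarantees for fuzzy clustering has concentrated on Euclidean data. Blömer et al. (2016, 2018) give approximation schemes with running time exponential in $k$, and Huleihel et al. (2021) give algorithms that query an oracle about the target clustering. For centers restricted to a finite set, Brauer (2017) shows that finding a single-swap local optimum is PLS-complete. Eroglu and Iyigun (2026) study the location of optimal fuzzy centers on networks. For the trimmed problem with $z\in\{1,2\}$, combining (2) with Krishnaswamy et al. (2018) gives a factor $O(k^{m-1})$ in polynomial time, without extra outliers.

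Dynamic programming over a random decomposition was applied to $k$-median by Arora et al. (1998). The work closest to our analysis is that of Cohen-Addad et al. (2021) on hard clustering in doubling metrics. We borrow their strategy of relocating badly cut points using a current solution, opening badly cut centers, and paying with centers of the optimum. They also allow extra outliers. Their interface between cells is small because the dimension is bounded, while ours is small because the assignment is soft. Our exchange lemma must also preserve the joint contribution of many medoids, since falling back on a single medoid can lose a factor $k^{m-1}$.

The two codes of an interval play the roles of the two expansions in the fast multipole method (Greengard and Rokhlin, 1987). Their existence follows from sensitivity sampling (Langberg and Schulman, 2010). Backurs et al. (2018) exploit slow kernel decay for density estimation, and Chan et al. (2020) use linear orders in place of spatial trees. Enumerating small samples is a standard source of quasi-polynomial schemes (Lipton et al., 2003).

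**Conclusion.** A medoid set that is read only through soft assignments can be replaced by short codes (Theorem 2.1). This gives an approximation scheme for fuzzy $k$-medoids in every metric (Theorem 3.2), and with trimming a quasi-polynomial running time is necessary under ETH (Theorem 4.1). We do not resolve (i) whether the untrimmed problem has a polynomial-time scheme in arbitrary metrics, or (ii) whether the extra outliers can always be avoided. Appendix A discusses these limitations.

## References

- V. Aggarwal and S. Krishnan. Achieving approximate soft clustering in data streams. arXiv:1207.6199, 2012.
- S. Arora, P. Raghavan, and S. Rao. Approximation schemes for Euclidean $k$-medians and related problems. *STOC*, 1998.
- A. Backurs, M. Charikar, P. Indyk, and P. Siminelakis. Efficient density evaluation for smooth kernels. *FOCS*, 2018.
- J. C. Bezdek. *Pattern Recognition with Fuzzy Objective Function Algorithms*. Plenum, 1981.
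- J. Blömer, S. Brauer, and K. Bujna. A theoretical analysis of the fuzzy $K$-means problem. *ICDM*, 2016.
- J. Blömer, S. Brauer, and K. Bujna. Coresets for fuzzy $K$-means with applications. *ISAAC*, 2018. Full version arXiv:1612.07516.
- S. Brauer. Complexity of single-swap heuristics for metric facility location and related problems. *CIAC*, 2017.
- M. Braverman, Y. K. Ko, A. Rubinstein, and O. Weinstein. ETH hardness for densest-$k$-subgraph with perfect completeness. *SODA*, 2017.
- T. M. Chan, S. Har-Peled, and M. Jones. On locality-sensitive orderings and their applications. *SIAM J. Comput.*, 2020.
- V. Cohen-Addad, A. E. Feldmann, and D. Saulpic. Near-linear time approximation schemes for clustering in doubling metrics. *J. ACM*, 2021.
- J. C. Dunn. A fuzzy relative of the ISODATA process and its use in detecting compact well-separated clusters. *J. Cybernetics*, 1973.
- D. I. Eroglu and C. Iyigun. A foundational perspective for partitional clustering on networks. arXiv:2607.25144, 2026.
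- J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.*, 2004.
- U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 1998.
- L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. *J. Comput. Phys.*, 1987.
- W. Huleihel, A. Mazumdar, and S. Pal. Fuzzy clustering with similarity queries. *NeurIPS*, 2021.
- K. Jain, M. Mahdian, and A. Saberi. A new greedy approach for facility location problems. *STOC*, 2002.
- R. Krishnapuram, A. Joshi, and L. Yi. A fuzzy relative of the $k$-medoids algorithm with application to web document and snippet clustering. *FUZZ-IEEE*, 1999.
- R. Krishnaswamy, S. Li, and S. Sandeep. Constant approximation for $k$-median and $k$-means with outliers via iterative rounding. *STOC*, 2018.
- M. Langberg and L. J. Schulman. Universal $\varepsilon$-approximators for integrals. *SODA*, 2010.
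- Y. Li, M. E. Ildiz, D. Papailiopoulos, and S. Oymak. Transformers as algorithms: Generalization and stability in in-context learning. *ICML*, 2023.
- R. J. Lipton, E. Markakis, and A. Mehta. Playing large games using simple strategies. *EC*, 2003.
- P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. *STOC*, 2017.
- C. Park, K. L. Clarkson, L. Horesh, T. Ito, and P. Ram. Leaner transformers can easily learn to cluster. arXiv, 2026.

# Appendix

## A Limitations

Our upper and lower bounds concern the same task, finding an $\varepsilon$-solution, and show that its complexity is quasi-polynomial. Several finer questions remain.

- The exponents do not match. The logarithm of the running time is $\tilde\Omega(\log^2N)$ in the lower bound and a larger power of $\log N$ in the algorithm, which is not practical.
- The hard instances can discard most of the data. They give no lower bound for $t=0$.
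- For general $t$, the algorithm may discard $\varepsilon\min\{t,n-t\}$ extra points.
- The proofs use the polynomial decay of the weights in (1). They do not extend to a softmax over squared distances at a fixed temperature, where scaling up the metric recovers the hard problem.

## B Short Codes Can Track Every Potential

Fix $0<\delta\le1$ and let $J=\lceil10\Lambda^q\delta^{-2}\ln(8N)\rceil$.

**Lemma B.1 (short codes).** *Let $W$ be an interval of the order or the complement of one. Let $S\subseteq W\cap(\mathcal F\setminus L_0)$ with $|S|\le k$. There is a code $\alpha$ supported in $S$ such that*

$$
e^{-\delta}P_x(S)\le P_x(\alpha)\le e^{\delta}P_x(S)\qquad\text{whenever }s(x)\notin W.
$$

*Proof.* Assume $S\ne\emptyset$, and give each $c\in S$ a rank $j(c)$ as follows. If $W$ is an interval, $j(c)$ is the smaller of the positions of $c$ in $S$ counted from the left and from the right. Otherwise, $j(c)$ is its position counted outward from the interval $V\setminus W$, on its own side. Each rank occurs at most twice.

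Fix $x$ with $s(x)\notin W$, and put $G(c)=\max_{v\in[s(x),c]}d(x,v)$ for $c\in S$. This is positive because $c\ne s(x)$. By (3),

$$
G(c)/\Lambda\le\tilde d(x,c)\le G(c).
$$

The interval $[s(x),c]$ contains at least $j(c)$ points $c'\in S$, and each of them has $\tilde d(x,c')\le G(c')\le G(c)\le\Lambda\tilde d(x,c)$. Summing their potentials gives the dispersion bound

$$
\tilde d(x,c)^{-q}\le\frac{\Lambda^q}{j(c)}\,P_x(S). \tag{5}
$$

Include each pair $(c,j(c))$ in $\alpha$ independently with probability $\min\{1,J/j(c)\}$. Then $P_x(\alpha)$ has mean $P\triangleq P_x(S)$. By (5), each non-constant term is at most $\Lambda^qP/J$, so the variance is at most $\Lambda^qP^2/J$. Bernstein's inequality gives

$$
\Pr\big[|P_x(\alpha)-P|>\delta P/2\big]\le2\exp\Big(-\frac{\delta^2J}{10\Lambda^q}\Big)\le\frac1{4N}.
$$

Also $\mathbb E|\alpha|\le2JH$, so $|\alpha|>4JH$ has probability at most $1/2$. Some outcome avoids all of these events. The lemma follows because $e^{-\delta}\le1-\delta/2$ and $1+\delta/2\le e^\delta$. ∎

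**Proof of Theorem 2.1.** Halve the order recursively to obtain a binary tree of intervals of depth at most $\ell=\lceil\log N\rceil$, with singleton leaves. Set $\delta=\ln(1+\eta)/((4\ell+1)m_0)$.

*States.* A state of an interval $I$ is a tuple $(j,r,\alpha,\omega)$. Here $j\le k$ counts the unpinned medoids in $I$, and $r\le n$ counts the retained data points seated in $I$. The code $\alpha$ is supported in $I$, and the code $\omega$ is supported in $V\setminus I$.

*Leaves.* At $I=\{v\}$ we allow $j=0$ with $\alpha=\emptyset$. If $v\in\mathcal F\setminus L_0$, we also allow $j=1$ with $\alpha=\{(v,1)\}$. The value of the state is the sum of the $r$ smallest numbers

$$
\big(P_x(L_0)+P_x(\alpha)+P_x(\omega)\big)^{-(m-1)}
$$

over the data points seated at $v$. It is infinite if there are fewer than $r$ such points.

*Transitions.* Let $I$ have children $I_1,I_2$. Their states are compatible with a state of $I$ if $j=j_1+j_2$, $r=r_1+r_2$, and

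$$
\begin{aligned}
P_x(\alpha)&\le e^{2\delta}\big(P_x(\alpha_1)+P_x(\alpha_2)\big)&&\text{whenever }s(x)\notin I,\\
P_x(\omega_i)&\le e^{2\delta}\big(P_x(\omega)+P_x(\alpha_{3-i})\big)&&\text{whenever }s(x)\in I_i,\quad i=1,2.
\end{aligned} \tag{6}
$$

The value of a state is the least total value of a compatible pair. At the root, $\omega$ is empty, and we take the best state with $j\le k-|L_0|$ and $r=n-t'$.

*The root value is small.* Let $C$ be admissible and $S=C\setminus L_0$. Label each interval $I$ with its true counts and with the codes of Lemma B.1 for $S\cap I$ and $S\setminus I$, using the exact code $\alpha$ at the leaves. These labels satisfy (6). Hence the root value is at most $e^{\delta(m-1)}\tilde F_{t'}(C)$.

*The output is nearly as good as the root value.* Take a compatible labeling that attains the root value, and let $S$ be the set of leaves with $j=1$. Then $S\cup L_0$ is admissible. Induction on height, using the first line of (6), gives

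$$
P_x(\alpha)\le e^{2\delta\,\mathrm{height}(I)}P_x(S\cap I)\qquad\text{for }s(x)\notin I.
$$

Induction on depth, using the second line, then gives

$$
P_x(\omega)\le e^{2\delta(\ell+\mathrm{depth}(I))}P_x(S\setminus I)\qquad\text{for }s(x)\in I.
$$

So the leaves overestimate each potential by at most $e^{4\delta\ell}$. It follows that $\tilde F_{t'}(S\cup L_0)$ is at most $e^{4\delta\ell(m-1)}$ times the root value. The two losses together are at most $1+\eta$.

*Running time.* There are at most $(Nk+1)^{4JH}=\exp(O(\Lambda^q\eta^{-2}\log^5N))$ codes, and the running time is polynomial in this number. For finite precision, round each $\tilde d(x,c)^{-q}$ and each leaf cost to a rational within a factor $e^{\pm\delta}$. This multiplies $\Lambda^q$ in (5) by $e^{2\delta}$ and the total loss by $e^{O(\delta)}$. Adjusting $J$ and $\delta$ by constant factors absorbs both changes. ∎

## C Tightness of the Surrogate

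For nonnegative numbers $a_i$, at most one of them zero, write $\operatorname{smin}_ia_i=(\sum_ia_i^{-q})^{-1/q}$. The *weight* of index $i$ is $a_i^{-q}/\sum_ja_j^{-q}$, and a zero entry has weight 1. The soft minimum is monotone and homogeneous, is at most $\min_ia_i$, and does not increase when entries are added.

**Lemma C.1 (soft minima).**

1. *For $\Delta\ge0$, we have $\operatorname{smin}_i(a_i+\Delta)\le\Delta+\operatorname{smin}_ia_i$. In particular, $\rho(y,C)\le d(y,x)+\rho(x,C)$.*
2. *A subfamily of total weight at least $\theta>0$ has soft minimum at most $\theta^{-1/q}\operatorname{smin}_ia_i$.*
3. *If $0<a_1\le\dots\le a_k$, then $j\,a_j^{-q}\ge H^{-1}\sum_ia_i^{-q}$ for some $j$.*

*Proof.* Let $\mu=\operatorname{smin}_ia_i$. Parts 1 and 2 are immediate if $\mu=0$. Otherwise, part 1 follows from $a_i+\Delta\le a_i(1+\Delta/\mu)$, and part 2 from the definition of weight. If part 3 failed for every $j$, dividing by $j$ and summing would give a contradiction. ∎

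The next lemma identifies medoids $Q$ that can be swapped for partners in $L$, and medoids $R$ that can be deleted. Its bound holds for every combination of these changes.

**Lemma C.2 (exchange).** *Let $L,O\subseteq V$ have size $k\ge2$. There are disjoint sets $Q,R\subseteq O$ and an injection $o\mapsto o^*$ from $Q$ to $L$ with the following properties. Put $o^*=o$ for $o\in O\setminus Q$, and let $\bar d(y,o)=\max\{d(y,o),d(y,o^*)\}$.*

1. *The sets $\{o,o^*\}$, for $o\in O$, are pairwise disjoint.*
2. *We have $k-|Q|\le4|R|$.*
3. *Let $a=2(4H)^{1/q}$ and $A=6\cdot4^{1/q}(1+a)$. For every $y\in V$,*

$$
\bar\rho(y)\triangleq\operatorname*{smin}_{o\in O\setminus R}\bar d(y,o)\le A\big(\rho(y,O)+\rho(y,L)\big).
$$

*Proof.* Call $o\in O$ *spare* if $\rho(o,O\setminus\{o\})\le a\,\rho(o,L)$, and *essential* otherwise.

*Choosing $Q$.* For an essential $o\notin L$, Lemma C.1(3) gives an integer $j_o$ such that the distance $r_o$ from $o$ to its $j_o$-th nearest point of $L$ satisfies

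$$
j_o\,r_o^{-q}\ge\rho(o,L)^{-q}/H.
$$

If $n_o$ other points of $O$ lie within distance $2r_o$ of $o$, then

$$
n_o(2r_o)^{-q}\le\rho(o,O\setminus\{o\})^{-q}<a^{-q}\rho(o,L)^{-q}\le a^{-q}Hj_or_o^{-q}.
$$

Thus $n_o<j_o/4$. For an essential $o\in L$, set $j_o=1$ and $r_o=0$, so that the same conclusion holds.

Process the essential points in nondecreasing order of $r_o$. Each one claims $\min\{j_o,2\}$ unclaimed points of $L$ within distance $r_o$. To see that this is possible, note that an earlier point that made a claim in this ball is within $2r_o$ of $o$. So fewer than $j_o/2$ points of the ball have been claimed, and more than $j_o/2$ remain.

Let $Q$ be the set of essential points with $j_o=1$, and let $o^*$ be the point claimed by $o$. For $o\in Q$ we have $n_o=0$, and therefore

$$
d(o,o^*)\le H^{1/q}\rho(o,L),\qquad d(o,o^*)<\tfrac12d(o,o')\quad\text{for all }o'\in O\setminus\{o\}. \tag{7}
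$$

Both inequalities are trivial for $o\in O\setminus Q$. The second one and injectivity give property 1.

Suppose there are $k_0$ spare points, and $k_2$ essential points outside $Q$. Counting the claimed points gives $|Q|+2k_2\le k=|Q|+k_2+k_0$. Hence $k_2\le k_0$, and $k-|Q|\le2k_0$.

*Choosing $R$.* Repeatedly match the closest two unmatched points of $O$, until at most one point is left. Put in $R$ one spare point from each pair that contains one, and also the leftover point if it is spare. Then $|R|\ge k_0/2$, which gives property 2. Every matched pair has a member outside $R$.

*Bounding $\bar\rho$.* Fix $y$. Let $d_1\le\dots\le d_k$ be its distances to $O$, and let $o_1$ be its nearest point of $O$. Applying (7) with $o'$ among the two points nearest to $y$ gives

$$
\bar d(y,o)\le2\max\{d(y,o),d_2\}\qquad\text{for all }o\in O.
$$

Let $2\le2i\le k$. Among the $2i$ points nearest to $y$, all but at most one are matched at distance at most $2d_{2i}$. Indeed, two exceptions would have formed a closer pair at the moment when the first of them was matched. So at least $i$ matched pairs lie within distance $3d_{2i}$ of $y$. The $i$-th smallest value of $\bar d(y,\cdot)$ on $O\setminus R$ is then at most $6d_{2i}$. Since $\sum_id_{2i}^{-q}\ge\frac12\sum_{j\ge2}d_j^{-q}$, we obtain

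$$
\bar\rho(y)\le6\cdot2^{1/q}\rho(y,O\setminus\{o_1\}). \tag{8}
$$

If $o_1$ has weight at most $1/2$ in $\rho(y,O)$, property 3 follows from (8) and Lemma C.1(2). Otherwise $d_1\le2^{1/q}\rho(y,O)$, and Lemma C.1(1) gives

$$
D\triangleq d_1+a\,\rho(o_1,L)\le2^{1/q}(1+a)\big(\rho(y,O)+\rho(y,L)\big).
$$

If $o_1\notin R$, then $\bar\rho(y)\le\bar d(y,o_1)\le D$ by (7). If $o_1\in R$, then $o_1$ is spare, so $\rho(y,O\setminus\{o_1\})\le D$ by Lemma C.1(1), and (8) applies. In both cases property 3 holds. ∎

**Lemma C.3 (seats).** *For $x\in V$, $l=\pi(x)$ and any set $C$, we have $\tilde\rho(x,C)\le d(x,l)+\tilde\rho(l,C)$.*

*Proof.* By Lemma C.1(1), it suffices to show $\tilde d(x,c)\le d(x,l)+\tilde d(l,c)$. The triangle inequality handles pinned $c$ and the first term of (3).

For the second term, note that $s(l)=l$ and $[s(x),c]\subseteq[s(x),l]\cup[l,c]$. On $[s(x),l]$, the definition of the seat gives $d(x,v)\le\Lambda d(x,l)$. On $[l,c]$, we have $d(x,v)\le d(x,l)+\Lambda\tilde d(l,c)$. Dividing by $\Lambda\ge1$ completes the proof. ∎

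**Proof of Theorem 3.1.** Choose $\eta=\Theta(\varepsilon)$ with $\eta\le\varepsilon/10$ and $(1-2\eta)^{-(m_0-1)}\le1+\varepsilon/10$. With $A$ from Lemma C.2, define in order

$$
A_1=2^{1/q}A,\quad
\gamma=\frac{\eta^2}{160(2A_1)^z},\quad
M=\frac{8\ln(10N)}\gamma,\quad
A_2=2A_1M^{1/q},\quad
\beta=\frac{\eta\gamma}{6A_2^z}.
$$

Set $\Lambda=c_0\log N/\beta$. Since $1/q\le(m_0-1)/z$, both $\Lambda$ and $1/\gamma$ are $(\varepsilon^{-1}\log N)^{O(1)}$. Let $O$ be an optimal solution, apply Lemma C.2 to $L$ and $O$, and write $\sigma(y)=\rho(y,O)+\rho(y,L)$.

*Step 1: most points are well placed.* Call $y\in V$ *well placed* if all of the following hold:

- The pair $(y,\pi(y))$ is intact.
- The points $o\in O$ for which $(y,o)$ is not intact have total weight at most $\eta$ in $\rho(y,O)$.
- The points $o\in O\setminus R$ for which $(y,o)$ or $(y,o^*)$ is not intact have total weight at most $1/2$ in $\bar\rho(y)$.

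These weights do not depend on the order. By (4) and Markov's inequality,

$$
\Pr[y\text{ is not well placed}]\le\beta+\beta/\eta+4\beta\le\gamma/A_2^z\le\gamma. \tag{9}
$$

A well-placed point $y$ is its own seat, so $\tilde d(y,c)=d(y,c)$ whenever $(y,c)$ is intact.

*Step 2: the solution.* Let $L_1$ consist of $L_0$ and the points of $L$ that are not well placed. Each point of $L$ lies in $L_1$ with probability at most $2\gamma$. Let $b$ count the points of $L_1$ that are not partners of points of $Q$. Then

$$
\mathbb E\,b\le2\gamma(k-|Q|)\le8\gamma|R|.
$$

Choose a uniformly random subset $R'\subseteq R$ of size $\min\{b,|R|\}$, and put

$$
C=\Big(O\setminus\big(R'\cup\{o\in Q:o^*\in L_1\}\big)\Big)\cup L_1.
$$

This set is admissible when $b\le|R|$, which fails with probability at most $8\gamma$. (If $R$ is empty, then $|Q|=k$ and $b=0$.) Each point of $O$ is missing from $C$ with probability at most $8\gamma$.

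For every $o\in O\setminus R$, the set $C$ contains $o$ or $o^*$, and these representatives are distinct. Lemmas C.1(2) and C.2 therefore give

$$
\tilde\rho(y,C)\le2^{1/q}\bar\rho(y)\le A_1\sigma(y)\qquad\text{for every well-placed }y. \tag{10}
$$

*Step 3: a bound for all points.* Call $x$ *diffuse* if every weight in $\rho(x,L)$ is at most $1/M$. For such a point, $M$ times the total weight of $L_0$ is a sum of independent variables in $[0,1]$ with mean $\gamma M$. By the Chernoff bound, the weight of $L_0$ is below $\gamma/2$ with probability at most $e^{-\gamma M/8}=1/(10N)$.

Let $\mathcal E$ be the event that this happens for no diffuse point, so that $\Pr[\mathcal E]\ge9/10$. On $\mathcal E$, every diffuse $x$ satisfies

$$
\tilde\rho(x,C)\le\rho(x,L_0)\le(2/\gamma)^{1/q}\rho(x,L)\le M^{1/q}\sigma(x).
$$

If $x$ is not diffuse, then $l=\pi(x)$ satisfies $d(x,l)\le M^{1/q}\rho(x,L)$. Either $l\in L_1$ and $\tilde\rho(l,C)=0$, or $l$ is well placed. In the second case, (10) and $\rho(l,L)=0$ give

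$$
\tilde\rho(l,C)\le A_1\rho(l,O)\le A_1\big(d(x,l)+\rho(x,O)\big).
$$

Applying Lemma C.3 and combining the cases, we obtain

$$
\tilde\rho(x,C)\le A_2\,\sigma(x)\qquad\text{for all }x\in X,\text{ on }\mathcal E. \tag{11}
$$

*Step 4: summing the costs.* Call $x$ *lucky* if it is well placed and $O\setminus C$ has total weight at most $\eta$ in $\rho(x,O)$. By Lemma C.1(2), a lucky point satisfies

$$
\tilde\rho(x,C)^z\le(1-2\eta)^{-(m-1)}\rho(x,O)^z\le(1+\varepsilon/10)\,\rho(x,O)^z. \tag{12}
$$

By Markov's inequality, a point is well placed but unlucky with probability at most $8\gamma/\eta$. Together with (9), it is unlucky with probability at most $\eta/10$.

Let $Y_O$ be the $n-t$ points retained in $F_t(O)$, and let $Y_L$ be the $n-t_\varepsilon$ points retained in $F_{t_\varepsilon}(L)$. We retain all of $Y_O$ except the unlucky points of $Y_O\setminus Y_L$. We have

$$
|Y_O\setminus Y_L|\le\min\{t_\varepsilon,n-t\}\le2\min\{t,n-t\}.
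$$

So more than $\varepsilon\min\{t,n-t\}$ points are dropped with probability at most $1/50$. Otherwise, at least $n-t_\varepsilon$ points remain.

Put $Z=\mathrm{OPT}+F_{t_\varepsilon}(L)$, so that $\sum_{x\in Y_O\cap Y_L}\sigma(x)^z\le2^zZ$. Let $U$ be the total surrogate cost of the unlucky points of $Y_O\cap Y_L$. By (9), (10) and (11),

$$
\mathbb E[U\,\mathbf 1_{\mathcal E}]\le\Big(\frac{8\gamma}\eta A_1^z+\gamma\Big)2^zZ\le\frac\eta{10}Z.
$$

Hence $U\mathbf 1_{\mathcal E}>\eta Z$ with probability at most $1/10$.

The four failure probabilities sum to at most $8\gamma+\frac1{10}+\frac1{50}+\frac1{10}<\frac12$. When none of these failures occurs, $C$ is admissible, and (12) gives

$$
\tilde F_{t_\varepsilon}(C)\le(1+\varepsilon/10)\,\mathrm{OPT}+\eta Z\le(1+\varepsilon/5)\,\mathrm{OPT}+\eta F_{t_\varepsilon}(L).
$$

The existence of such a set depends only on the order and $L_0$, which proves the theorem. ∎

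**Proof of Theorem 3.2.** Recall that $F_{t_\varepsilon}\le\tilde F_{t_\varepsilon}$, and that adding medoids does not increase the cost. By Theorems 2.1 and 3.1, whatever happened earlier, a round succeeds with probability at least $1/2$ in producing $C$ with

$$
F_{t_\varepsilon}(C)\le(1+\varepsilon/3)\,\mathrm{OPT}+(\varepsilon/8)\,F_{t_\varepsilon}(L). \tag{13}
$$

Let $g=F_{t_\varepsilon}(L)-(1+2\varepsilon/3)\mathrm{OPT}$. This gap never increases, and by (13) a successful round at least halves it while it is positive.

By (2), all nonzero values of $F_t$ and $F_{t_\varepsilon}$ lie in $[2^{-\lambda},2^\lambda]$ for some $\lambda$ polynomial in the input length. After $O(\lambda+\log(1/\varepsilon))$ rounds, we have $g<\varepsilon2^{-\lambda}/3$ with probability at least $2/3$. If $\mathrm{OPT}>0$, this gives $F_{t_\varepsilon}(L)\le(1+\varepsilon)\mathrm{OPT}$. If $\mathrm{OPT}=0$, it forces $F_{t_\varepsilon}(L)=0$.

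The constants in (13) have slack, so the same argument applies when costs are compared through fixed rational approximations with relative error a small multiple of $\varepsilon$. Substituting $\Lambda$ and $\eta$ into Theorem 2.1 gives the running time. ∎

## D Trimmed Medoids Can Find Dense Subgraphs

The density of a vertex set is the fraction of its pairs that are edges. We use two results about a $\nu$-vertex graph $G$ and an integer $k$, both under ETH. Their reductions are deterministic, so they extend to randomized algorithms under randomized ETH.

- **Braverman et al. (2017).** There is a constant $\varepsilon_1>0$ such that distinguishing a graph with a $k$-clique from one in which every $k$-set has density at most $1-\varepsilon_1$ requires time $\nu^{\tilde\Omega(\log\nu)}$.
- **Manurangsi (2017).** There is a constant $c>0$ such that no polynomial-time algorithm distinguishes a graph with a $k$-clique from one in which every $k$-set has density at most $\xi\triangleq\nu^{-1/(\log\log\nu)^c}$.

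In this appendix, hidden constants depend on $m$ and $z$. We write $\Pi_x=\rho(x,C)^{-q}$, so that the cost of $x$ is $\Pi_x^{1-m}$.

**Proof of Theorem 4.1(a).** Choose a rational $\zeta$ of bit length $O(\log k)$ with $k\le\zeta^{-q}\le2k$. Give each vertex of $G$ two *twin* points at distance $\zeta$. Points of different vertices are at distance 1 if the vertices are adjacent, and 2 otherwise. Since $\zeta\le1$, this is a metric on $N=2\nu$ points. Let $X=\mathcal F=V$ and $n-t=2k$.

Put $\Pi^*=\zeta^{-q}+k-1\le3k$. Under any $k$ medoids, every non-medoid $x$ has $\Pi_x\le\Pi^*$.

Suppose that $G$ has a $k$-clique. Choose one medoid at each of its vertices, and retain these medoids and their twins. This gives $\mathrm{OPT}\le k(\Pi^*)^{1-m}$.

Now let $C$ be an $\varepsilon$-solution, and let $W$ be the set of non-medoids that it retains. Then $|W|\ge(1-2\varepsilon)k$. Using $u^{1-m}-1\ge(m-1)(1-u)$ for $u>0$, we get

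$$
(m-1)\sum_{x\in W}\Big(1-\frac{\Pi_x}{\Pi^*}\Big)\le(1+\varepsilon)k-|W|\le3\varepsilon k.
$$

Therefore

$$
\sum_{x\in W}(\Pi^*-\Pi_x)\le\frac{9\varepsilon k^2}{m-1}, \tag{14}
$$

and every term of this sum is nonnegative.

If the twin of $x\in W$ is not a medoid, then $\Pi_x\le k$, so $x$ contributes at least $k-1\ge k/2$ to (14). There are thus only $O(\varepsilon k)$ such points. Let $K$ be the set of vertices with one point in $C$ and the other in $W$. Then $(1-O(\varepsilon))k\le|K|\le k$.

Each ordered non-adjacent pair of distinct vertices in $K$ contributes $1-2^{-q}$ to (14), so $K$ has $O(\varepsilon k^2)$ non-edges. Adding arbitrary vertices to $K$ gives a $k$-set of density $1-O(\varepsilon)$. For a small enough constant $\varepsilon$, this exceeds $1-\varepsilon_1$. Computing this set from the algorithm's output and checking its density solves the problem of Braverman et al. ∎

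**Proof of Theorem 4.1(b).** Let $X$ and $\mathcal F$ be disjoint copies of the vertex set, with distance 2 within each copy. A data point and a candidate are at distance 1 if their vertices are equal or adjacent, and 3 otherwise. This is a metric. Let $n-t=k$. If $G$ has a $k$-clique, using it on both sides gives $\mathrm{OPT}\le k^{2-m}$.

Suppose instead that every $k$-set has density at most $\xi$. By averaging, so does every larger set. Take any $k$ medoids, and let $Y$ be the set retained in $F_{t_\varepsilon}$, so that $k/2\le(1-\varepsilon)k\le|Y|\le k$. Together they involve between $k$ and $2k$ vertices. Hence at most $k+4\xi k^2$ pairs of a retained point and a medoid are at distance 1.

The average of $\Pi_x$ over $Y$ is then at most $(3^{-q}+2/k+8\xi)k$. Jensen's inequality gives

$$
F_{t_\varepsilon}(C)\ge(1-\varepsilon)\big(3^{-q}+2/k+8\xi\big)^{1-m}\,k^{2-m}.
$$

As $k$ and $\nu\ge k$ grow, the coefficient tends to $(1-\varepsilon)3^z>\kappa$. So, for $k$ above a constant, the cost of the algorithm's output distinguishes the two cases of Manurangsi's problem. Smaller values of $k$ are handled by enumeration in polynomial time. ∎
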